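# A three-function extension of Ky Fan's minimax inequality and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-function minimax inequality of Shih and Tan is extended to three functions, with the same conclusion. Its limit condition is kept only for sequences converging in the gauge of a compact convex set. For general nets it is replaced by two weaker conditions, under which the solution set need not be closed. As a consequence, let $X$ be a compact convex set in any Hausdorff topological vector space, and let $f(x,y)$ be concave in $x$ and zero on the diagonal. If each $f(x,\cdot)$ is lower semicontinuous for the gauge of $X-X$, and lower semicontinuous for the given topology at the single point $x$, then $\inf_y\sup_x f(x,y)=0$. For norm lower semicontinuous functions on closed bounded convex sets in Banach spaces, compactness and the diagonal continuity can be replaced by a condition on sequences. Applications are made to variational inequalities and fixed points in arbitrary Banach spaces.

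*2020 Mathematics Subject Classification.* Primary 49J35, 47J20; Secondary 47H10, 52A07.

*Key words and phrases.* Minimax inequality, limit condition, gauge, variational inequality, non-reflexive space, fixed point.

## 1. Introduction

Our starting point is the following theorem of Fan [9].

**KY FAN'S MINIMAX INEQUALITY.** *If $X$ is a non-empty compact convex subset of a Hausdorff topological vector space, and $f\colon X\times X\to\mathbb R$ is quasi-concave in its first variable and lower semicontinuous in its second, then*
$$\min_{y\in X}\sup_{x\in X}f(x,y)\le\sup_{x\in X}f(x,x).$$

In infinite dimensions the compact topology is usually a weak one, and lower semicontinuity is then a severe restriction. Brézis, Nirenberg and Stampacchia [1] required it only on finite-dimensional subspaces. In exchange they imposed a limit condition on the segments $[x,y]$:

**(d)** *If a net $y_\alpha$ converges to $y$ in $X$, and $\varphi(z,y_\alpha)\le0$ for all $\alpha$ and all $z\in[x,y]$, then $\varphi(x,y)\le0$.*

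Shih and Tan [16, Theorem 1] extended this result to two functions $\varphi\le\psi$ on a closed convex set $X$. They assume finite-dimensional lower semicontinuity and (d) for $\varphi$, convexity of the sets $\{x:\psi(x,y)>0\}$, and $\varphi(x_0,y)>0$ for a fixed $x_0$ and all $y$ outside a compact set. They conclude that either $\psi$ is positive somewhere on the diagonal, or there is a *solution*, that is, a point $\hat y\in X$ with $\varphi(x,\hat y)\le0$ for all $x\in X$.

Other work has widened the coercivity condition [10] and introduced pseudomonotonicity and transfer conditions [6], [14], [17], or local selections [11]. Tian [18] characterizes solvability by a recursive transfer condition, whose verification is equivalent to the existence problem itself. Condition (d), transfer lower semicontinuity and the local selection condition all force the solution set to be closed. Our Theorem 1 contains the Shih–Tan theorem and has no such restriction. Its proof does not pass to a limit of finite-dimensional solutions.

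For concave functions that are lower semicontinuous in a much finer topology, it follows that semicontinuity in the compact topology is needed only on the diagonal (Theorem 2). The closest earlier results known to us concern operators in reflexive spaces that are quasimonotone in the sense of Calvert–Webb [3] and Hess [12]; see [4] for bifunctions. There one adds a small multiple of a duality map, so that weak convergence of approximate solutions becomes norm convergence. That device rests on a Kadec renorming, which is unavailable in $\ell^\infty$, for example [8, Chapter II]. Our argument uses neither such a renorming nor local convexity. It also gives a version without compactness (Theorem 3). These two theorems assert an infimum rather than a minimum, and Example 1 shows that this cannot be avoided.

## 2. Minimax inequalities

All vector spaces are regarded as real. A *polytope* is the convex hull of a non-empty finite set, with its Euclidean topology.

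Let $X$ be a convex set in a Hausdorff topological vector space. A sequence $(y_n)$ in $X$ *gauge-converges* to $y\in X$ if there are a compact convex set $Z\subset X$ and positive numbers $t_n\to0$ with $y_n-y\in t_n(Z-Z)$. Such a sequence converges to $y$. For the weak topology of a Banach space, or the weak\* topology of its dual, it even converges in norm. Every convergent sequence in a polytope gauge-converges.

**THEOREM 1.** *Let $X$ be a non-empty convex set in a Hausdorff topological vector space $E$. Suppose that $\varphi,\chi,\psi\colon X\times X\to\mathbb R$ satisfy the following conditions, in which $x,y\in X$ are arbitrary and all nets lie in $X$.*

(a) *$\varphi\le\chi\le\psi$.*

(b) *$\chi(x,\cdot)$ is lower semicontinuous on every polytope in $X$.*

(c) *$\{z\in X:\psi(z,y)>0\}$ is convex.*

(d₁) *If $(y_n)$ gauge-converges to $y$, and $\varphi(z,y_n)\le0$ for all $n$ and all $z\in[x,y]$, then $\varphi(x,y)\le0$.*

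(d₂) *If $y_\alpha\to y$, and there are $s\in(0,1)$ and $x_\alpha\in X$ such that*
$$\varphi(x_\alpha,y_\alpha)>0,\qquad \chi\big((1-\sigma)z+\sigma x_\alpha,\,y_\alpha\big)\le0$$
*for all $\alpha$, all $z\in[x,y]$ and all $\sigma\in[0,s]$, then $\chi(x,y)\le0$.*

(d₃) *If $y$ is not a solution, there are a neighbourhood $U$ of $y$ in $X$ and a compact convex set $D\subset X$ such that every $y'\in U$ with $\varphi(\cdot,y')\le0$ on $D$ is a solution.*

(e) *There are a compact set $K\subset X$ and a compact convex set $B\subset X$ such that, for each $y'\in X\setminus K$, the function $\varphi(\cdot,y')$ is positive somewhere on $B$.*

*Then $\psi(\hat x,\hat x)>0$ for some $\hat x\in X$, or else some $\hat y\in K$ satisfies $\varphi(x,\hat y)\le0$ for all $x\in X$.*

Condition (e) is Fan's coercivity condition [10]. When $X$ is compact, (d₃) and (e) hold with $D=B=K=X$.

We use Browder's theorem [2, Theorem 1] in the following form: *if $L$ is a polytope, $R\colon L\to2^L$ has non-empty convex values, and $\{y\in L:x\in R(y)\}$ is open in $L$ for each $x\in L$, then $y\in R(y)$ for some $y$.*

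The main step is the next lemma. Shrinking convex sets towards a compact set is Darbo's idea [7], which Mehta [15] applied to condensing preference maps. Here no condensing hypothesis is made, and the sets are shrunk by averaging them with polytopes.

**LEMMA.** *Let $Z$ be a non-empty bounded complete convex set in a normed space. Let $P,Q\colon Z\to2^Z$ satisfy $\emptyset\ne P(y)\subset Q(y)$ for all $y$, and assume:*

(i) *Each $Q(y)$ is convex, and $\{y\in L:x\in Q(y)\}$ is open in $L$ for every $x\in Z$ and every polytope $L\subset Z$.*

(ii) *Each point of $Z$ has an open neighbourhood $V$ in $Z$ for which there is a polytope $D\subset Z$ meeting $P(y)$ for all $y\in V$.*

(iii) *Let $0<s<1$ and $Y=(1-c)L+cZ$, where $L\subset Z$ is a polytope and $0<c\le1$. If $Q(y)$ meets $Y$ for all $y\in Y$, then there is a polytope $A\subset Y$ such that $Q(y)$ meets $(1-s)A+sx$ whenever $y\in Y$ and $x\in P(y)$.*

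*Then $y\in Q(y)$ for some $y\in Z$.*

*Proof.* Put $r_j=2^{-2j-1}$ and $Y_0=Z$. We construct polytopes $A_j\subset Y_j$ and convex sets $Y_{j+1}=\frac12A_j+\frac12Y_j\subset Y_j$ such that
$$Q(y)\ \text{ meets }\ \frac{A_j+r_jx}{1+r_j}\qquad\text{for all }y\in Y_j,\ x\in P(y).\tag{1}$$

Suppose that $A_j$ has been found for $j<k$. Then
$$Y_k=S_k+2^{-k}Z,\qquad\text{where }S_k=\sum_{j<k}2^{j-k}A_j,\quad S_0=\{0\}.$$
Since $\sum_{j<k}2^{j-k}=1-2^{-k}$, the set $Y_k$ has the form required in (iii). We claim that
$$Q(y)\ \text{ meets }\ S_k+2^{-k}x\qquad\text{for all }y\in Y_k,\ x\in P(y).\tag{2}$$

Indeed, $y\in Y_j$ for each $j<k$. So (1) gives $z_j\in A_j$ with $u_j=(z_j+r_jx)/(1+r_j)\in Q(y)$. As $\sum_{j<k}2^jr_j=1-2^{-k}$, we have
$$\sum_{j<k}2^{j-k}z_j+2^{-k}x=\sum_{j<k}2^{j-k}(1+r_j)\,u_j+4^{-k}x.$$
The coefficients on the right are positive and have sum $1$, and $x\in Q(y)$. Hence this point lies in $Q(y)$, which proves (2).

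In particular, $Q(y)$ meets $Y_k$ for every $y\in Y_k$. Condition (iii), with $s=r_k/(1+r_k)$, now supplies $A_k$. This completes the induction, and (2) holds for every $k$.

Each $Y_k$ lies within distance $2^{-k}\operatorname{diam}Z$ of a polytope, and the sets $Y_k$ decrease. Therefore every sequence $y_k\in Y_k$ is totally bounded. By completeness it has a subsequence converging to a point of $C=\bigcap_k\overline{Y_k}$, where closures are taken in $Z$. The set $C$ is closed and totally bounded, so it is non-empty and compact.

Cover $C$ by finitely many of the neighbourhoods in (ii), and let $D$ be the convex hull of the corresponding polytopes. Some $Y_k$ is contained in the union of these neighbourhoods. Otherwise, points $y_k\in Y_k$ outside the union would have no subsequence converging to a point of $C$. For this $k$, the set $P(y)$ meets $D$ for all $y\in Y_k$.

Consider the polytope $L=S_k+2^{-k}D\subset Y_k$. For $y\in L$, apply (2) with $x\in P(y)\cap D$ to obtain $Q(y)\cap L\neq\emptyset$. By (i), Browder's theorem applies to $y\mapsto Q(y)\cap L$ and gives the required point. □

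*Proof of Theorem 1.* Suppose that $K$ contains no solution. By (e), neither does $X$. Cover $K$ by finitely many neighbourhoods from (d₃), and let $Z$ be the convex hull of $B$ and the corresponding sets $D$. Then $Z$ is a compact convex subset of $X$, and for every $y\in X$ the function $\varphi(\cdot,y)$ is positive somewhere on $Z$. For $y\in Z$ put
$$P(y)=\{x\in Z:\varphi(x,y)>0\},\qquad Q(y)=\operatorname{conv}\{x\in Z:\chi(x,y)>0\}.$$
Thus $\emptyset\ne P(y)\subset Q(y)$.

After a translation we may assume $0\in Z$. On the linear span of $Z$ define
$$\|u\|=\inf\{t>0:u\in t(Z-Z)\}.$$
This is a norm, since $Z-Z$ is convex, symmetric and bounded in the Hausdorff space $E$. Clearly $\operatorname{diam}Z\le1$.

The set $Z$ is complete in this norm. To see this, let $(y_n)$ be a Cauchy sequence in $Z$, and let $y\in Z$ be a cluster point for the topology of $E$. Given $t>0$, we have $y_n-y_m\in t(Z-Z)$ for all large $m,n$. This set is closed in $E$, so $\|y_n-y\|\le t$ for all large $n$.

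We now verify the hypotheses of the Lemma.

(i) If $x\in Q(y)$, then $x$ is a convex combination of finitely many $x_i\in Z$ with $\chi(x_i,y)>0$. By (b), these inequalities persist near $y$ in any polytope of $Z$ containing $y$.

(ii) Given $y\in Z$, choose $x\in P(y)$. Then $P(y')$ meets $[x,y]$ for all $y'\in Z$ sufficiently close to $y$ in norm. Otherwise a sequence gauge-converging to $y$ would contradict (d₁).

(iii) Let $s$ and $Y$ be as in the Lemma, with $Q(y)\cap Y\ne\emptyset$ for all $y\in Y$. The set $Y$ is convex and compact in $E$. Fix $y\in Y$ and $x\in Q(y)\cap Y$, and write
$$x=\sum_{i=1}^m\lambda_ix_i,\qquad \lambda_i>0,\quad\sum_i\lambda_i=1,\quad x_i\in Z,\quad\chi(x_i,y)>0.$$
Apply (d₂) to each pair $(x_i,y)$. We obtain a neighbourhood $U_y$ of $y$ in $E$ with the following property: if $y'\in U_y\cap Z$ and $x'\in P(y')$, then for each $i$ there are $z_i\in[x_i,y]$ and $\sigma_i\in[0,s]$ with
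$$\chi\big((1-\sigma_i)z_i+\sigma_ix',\,y'\big)>0.$$
(If no such neighbourhood existed for some $i$, the failing pairs $(x',y')$ would form a net violating (d₂).)

The point $(1-s)z_i+sx'$ lies between $(1-\sigma_i)z_i+\sigma_ix'$ and $x'$, so it belongs to $Q(y')$. By convexity,
$$(1-s)z+sx'\in Q(y')\qquad\text{for every }z\in\operatorname{conv}\{z_1,\dots,z_m\}.$$
This convex hull meets $[x,y]$. Indeed, write $z_i=y+t_i(x_i-y)$ with $0\le t_i\le1$. If some $t_i=0$, the hull contains $y$. Otherwise $t=(\sum_i\lambda_i/t_i)^{-1}\le1$, and the hull contains
$$\sum_i\frac{t\lambda_i}{t_i}\,z_i=y+t(x-y).$$
Thus $Q(y')$ meets $(1-s)[x,y]+sx'$ whenever $y'\in U_y\cap Z$ and $x'\in P(y')$. Note that $[x,y]\subset Y$. Cover $Y$ by finitely many sets $U_y$, and take for $A$ the convex hull of the corresponding segments. This proves (iii).

The Lemma gives $\hat x\in Q(\hat x)$. By (a) and (c), $\psi(\cdot,\hat x)$ is positive on $Q(\hat x)$. Hence $\psi(\hat x,\hat x)>0$. □

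To recover [16, Theorem 1], take $\chi=\varphi$ and $B=\{x_0\}$, and intersect the compact set of that theorem with the closed set $X$. Condition (d) contains (d₁). It implies (d₂) on taking $\sigma=0$. It implies (d₃) with $D=[x,y]$, where $\varphi(x,y)>0$.

The advantage of the third function appears when $\chi$ is strictly larger than $\varphi$.

**THEOREM 2.** *Let $X$ be a non-empty compact convex set in a Hausdorff topological vector space. Let $f\colon X\times X\to\mathbb R$, put $t=\sup_{x\in X}f(x,x)$, and assume, for all $x,y\in X$:*

(a) *$f(\cdot,y)$ is concave.*

(b) *$f(x,y)\le\liminf_n f(x,y_n)$ whenever $(y_n)$ gauge-converges to $y$.*

(c) *If $y_\alpha\to y$ in $X$ and $\sup_\alpha\sup_{z\in[x,y]}f(z,y_\alpha)<t$, then $f(x,y)\le t$.*

*Then*
$$\inf_{y\in X}\sup_{x\in X}f(x,y)\le\sup_{x\in X}f(x,x).$$
*Condition* (c) *holds, in particular, if $f$ is constant on the diagonal and each $f(x,\cdot)$ is lower semicontinuous at the single point $x$.*

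*Proof.* We may suppose that $t$ is finite, and then that $t=0$. Fix $\varepsilon>0$ and put $\varphi=f-\varepsilon$ and $\chi=\psi=f$. Conditions (a), (c), (d₃) and (e) of Theorem 1 are immediate. Its conditions (b) and (d₁) follow from the present hypothesis (b).

Under the premise of (d₂), concavity gives
$$0\ge f\big((1-s)z+sx_\alpha,y_\alpha\big)\ge(1-s)f(z,y_\alpha)+s\varepsilon .$$
So $f(z,y_\alpha)\le-s\varepsilon/(1-s)$ for all $\alpha$ and all $z\in[x,y]$. By (c), $f(x,y)\le0$, and (d₂) holds. Since $f(x,x)\le0$ for all $x$, Theorem 1 gives $\hat y$ with $\sup_xf(x,\hat y)\le\varepsilon$.

In the case described in the last sentence, $\liminf_\alpha f(y,y_\alpha)\ge t$ whenever $y_\alpha\to y$. The premise of (c) is then never satisfied. □

The Lemma requires only completeness, and so it also gives a result on non-compact sets.

**THEOREM 3.** *Let $X$ be a non-empty closed bounded convex set in a Banach space. Let $f\colon X\times X\to\mathbb R$ be concave in the first variable, norm lower semicontinuous in the second, and zero on the diagonal. Then at least one of the following holds:*

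(1) *$\inf_{y\in X}\sup_{x\in X}f(x,y)=0$.*

(2) *There are $\delta>0$ and a sequence $(y_n)$ in $X$ such that $f(z,y_n)\le-\delta$ for all $n\ge2$ and all $z\in\operatorname{conv}\{y_1,\dots,y_{n-1}\}$.*

*Proof.* Suppose that both fail. The infimum in (1) is non-negative, so it exceeds some $\varepsilon>0$. Put $Z=X$ and
$$P(y)=\{x\in X:f(x,y)>\varepsilon\},\qquad Q(y)=\{x\in X:f(x,y)>0\}.$$
Then $\emptyset\ne P(y)\subset Q(y)$. Conditions (i) and (ii) of the Lemma hold, the latter with $D$ a single point.

Let $s$ and $Y$ be as in (iii), and put $\delta=s\varepsilon/(1-s)$. Start with any $y_1\in Y$. For as long as possible, choose $y_n\in Y$ with $f(\cdot,y_n)\le-\delta$ on $\operatorname{conv}\{y_1,\dots,y_{n-1}\}$. Since (2) fails, the process stops.

The convex hull $A\subset Y$ of the chosen points then contains, for each $y\in Y$, a point $z$ with $f(z,y)>-\delta$. For $x\in P(y)$ we obtain
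$$f\big((1-s)z+sx,y\big)>-(1-s)\delta+s\varepsilon=0.$$
Thus (iii) holds. The Lemma gives $y$ with $f(y,y)>0$, a contradiction. □

Three examples delimit these results. In each, $X$ is the closed unit ball of $\ell^2$ with the weak topology, and for a map $T\colon X\to\ell^2$ we put
$$f(x,y)=\langle Ty,y-x\rangle,\qquad G(y)=\sup_{x\in X}f(x,y)=\langle Ty,y\rangle+\|Ty\|.$$

**EXAMPLE 1** (*the extension is proper, and the infimum need not be attained*). For $y=(\eta_n)$ let
$$Ty=\Big(\frac{\eta_n-(1-\|y\|^2)}{n}\Big)_{n\ge1}.$$
This map is norm continuous and has relatively compact range. Hence $f(y,y_\alpha)\to0$ whenever $y_\alpha\to y$ weakly, and Theorems 2 and 3 apply.

The function $G$ never vanishes. If $\|y\|=1$, then $\langle Ty,y\rangle>0$. If $\|y\|<1$, then $G(y)=0$ would force $Ty=0$, that is, $\eta_n=1-\|y\|^2>0$ for all $n$, which is impossible.

The unit vectors $e_n$ tend weakly to $0$, with $G(e_n)=2/n$ and $G(0)>1$. So for $0<\varepsilon<1$ the functions $\varphi=f-\varepsilon$ and $\chi=\psi=f$ satisfy Theorem 1, although the solution set $\{G\le\varepsilon\}$ is not closed. In particular, $\varphi$ does not satisfy (d).

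**EXAMPLE 2** (*no fixed error can be allowed on the diagonal*). Let $R$ be a norm continuous retraction of $X$ onto the unit sphere [13], and let $0<\delta\le\frac12$. Put $Ty=R(y/\delta)$ for $\|y\|\le\delta$, and $Ty=y/\|y\|$ otherwise. Then $f$ is norm continuous and $G\ge1-\delta\ge\frac12$. Nevertheless,
$$\liminf_\alpha f(y,y_\alpha)\ge-2\delta\qquad\text{whenever }y_\alpha\to y\text{ weakly}.$$
Indeed, along a subnet with $\|y_\alpha\|\le\delta$ we have $\|y\|\le\delta$, so $|f(y,y_\alpha)|\le2\delta$. Along a subnet with $\delta<\|y_\alpha\|\to r$, the limit is $r-\|y\|^2/r\ge0$.

Taking $\varphi=f-\frac14$ and $\chi=\psi=f$ also shows that (d₂) cannot be omitted from Theorem 1.

**EXAMPLE 3** (*finite-dimensional continuity cannot replace* (b) *in Theorem 2*). The vectors $\gamma(t)=(t,t^2,\dots)$, $0<t\le\frac12$, are linearly independent and have norm at most $1/\sqrt3$. Choose a linear functional $\ell$ on $\ell^2$ with $\ell(\gamma(t))=\log(1/t)$, and put
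$$k(y)=\gamma\big(\tfrac12e^{-|\ell(y)|}\big).$$
The map $k$ is continuous on finite-dimensional subspaces and has relatively compact range. It has no fixed point, because $k(\gamma(t))=\gamma(t/2)$. Let $Ty=(y-k(y))/\|y-k(y)\|$. Then
$$G(y)=1+\|y-k(y)\|+\langle Ty,k(y)\rangle\ge1-1/\sqrt3 .$$

Yet each $f(y,\cdot)$ is weakly lower semicontinuous at $y$. To check this, let $y_\alpha\to y$ weakly. Passing to a subnet, we may assume that $k(y_\alpha)$ converges in norm and that $\rho_\alpha=\|y_\alpha-k(y_\alpha)\|\to\rho$. If $\rho=0$, then $y_\alpha\to y$ in norm, and $f(y,y_\alpha)\to0$. If $\rho>0$, we use
$$\rho_\alpha f(y,y_\alpha)=\|y_\alpha-y\|^2+\langle y-k(y_\alpha),y_\alpha-y\rangle,$$
whose last term tends to $0$.

Taking $\varphi=f-\frac14$ and $\chi=\psi=f$ shows that (d₁) cannot be omitted from Theorem 1.

## 3. Variational inequalities

Let $E$ be a Banach space with dual $E'$, and let $X\subset E$. A map $T\colon X\to E'$ is *demicontinuous* if it carries norm convergent sequences to weak\* convergent sequences, preserving limits. For bounded $X$ we write
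$$G(y)=\sup_{x\in X}\langle Ty,y-x\rangle\ge0 .$$
The solutions of the variational inequality for $T$ on $X$ are the zeros of $G$.

**THEOREM 4.** *Let $X$ be a non-empty closed bounded convex set in a Banach space $E$, and let $T\colon X\to E'$ be demicontinuous. Assume one of the following:*

(i) *$X$ is compact for some Hausdorff vector topology $\tau$ on $E$, and $\liminf_\alpha\langle Ty_\alpha,y_\alpha-y\rangle\ge0$ whenever $y_\alpha\to y$ in $(X,\tau)$.*

(ii) *$\sup_{m<n}\langle Ty_n,y_n-y_m\rangle\ge0$ for every sequence $(y_n)$ in $X$.*

*Then for each $\varepsilon>0$ there is $\hat y\in X$ such that*
$$\langle T\hat y,\hat y-x\rangle\le\varepsilon\qquad\text{for all }x\in X.$$

*Proof.* The function $f(x,y)=\langle Ty,y-x\rangle$ is affine in $x$ and zero on the diagonal. It is norm continuous in $y$, because weak\* convergent sequences in $E'$ are bounded.

In case (i), gauge convergence implies norm convergence since $X$ is bounded, so Theorem 2 applies to $(X,\tau)$. In case (ii), the second alternative of Theorem 3 is excluded. □

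For the weak topology of a reflexive space, case (i) is in substance the classical situation of [3], [12]. It now applies to every weak\* compact convex set in a dual space $E=F'$, including $L^\infty[0,1]$ and spaces of measures.

For example, suppose that $T=M+N$ is demicontinuous, where $M\colon X\to F$ is monotone and $N\colon X\to F$ has relatively compact range. Then (i) holds, since
$$\langle Ty_\alpha,y_\alpha-y\rangle\ge\langle My+Ny_\alpha,y_\alpha-y\rangle\to0 .$$
No weak\* continuity of $N$ is required; compare the results on semi-monotone operators in [5].

A normalization gives a criterion for exact solutions.

**THEOREM 5.** *Let $X$ be a non-empty closed bounded convex set in a Banach space $E$, and let $T\colon X\to E'$ be norm continuous. Then either the variational inequality has a solution, or there are $\delta>0$ and a sequence $(y_n)$ in $X$ with*
$$\langle Ty_n,y_n-y_m\rangle\le-\delta\,G(y_n)<0\qquad\text{for all }m<n.$$

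*Proof.* The function $G$ is continuous, since $X$ is bounded. If $G$ has no zero, then $\widetilde Ty=Ty/G(y)$ is continuous and satisfies $\sup_x\langle\widetilde Ty,y-x\rangle=1$ for all $y$. Hence $\widetilde T$ violates condition (ii) of Theorem 4, which is the second alternative. □

## 4. Fixed point theorems

The same normalization applies to the distance function of an arbitrary norm.

**THEOREM 6.** *Let $X$ be a non-empty closed bounded convex set in a Banach space, and let $h\colon X\to X$ be continuous. Then either $h$ has a fixed point, or there are $c>1$ and a sequence $(y_n)$ in $X$ such that*
$$\operatorname{dist}\big(h(y_n),\operatorname{conv}\{y_1,\dots,y_{n-1}\}\big)\ge c\,\|y_n-h(y_n)\|>0\qquad(n\ge2).$$

*Proof.* If $h$ has no fixed point, put
$$f(x,y)=1-\frac{\|x-h(y)\|}{\|y-h(y)\|}.$$
This function is continuous, concave in $x$ and zero on the diagonal. Since $f(h(y),y)=1$ for all $y$, the first alternative of Theorem 3 fails. The second gives the required sequence, with $c=1+\delta$. □

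Theorem 6 contains Schauder's theorem for compact self-maps of $X$. Suppose that $h(X)$ is relatively compact and that $h$ has no fixed point. Pass to a subsequence of $(y_n)$ with $h(y_n)\to u$ and $\|y_n-u\|\to r$. Then $r>0$, since otherwise $h(u)=u$. Letting $n\to\infty$ and then $m\to\infty$ in $\|y_m-h(y_n)\|\ge c\|y_n-h(y_n)\|$ gives $r\ge cr$, a contradiction.
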